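# Fixed-Time Extremum Seeking with Cost-Independent Tuning: A Dimension Threshold for Polyak–Łojasiewicz Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-time extremum seeking controller of Poveda and Krstić has a deadline that depends on the cost only through its Polyak–Łojasiewicz (PL) constant. Its remaining parameters, however, are selected after the cost is fixed. We study whether this second dependence can be removed. We consider nonnegative $C^2$ PL costs on $\mathbb R^n$ with a unique minimizer, a known PL constant, and known bounds on the initial cost and initial error. First, for $n\ge3$, we show that no controller with a continuous vector field, a $C^1$ output map and a cost-independent bound on its state can guarantee any reduction of the error bound by any deadline, even with exact measurements. Second, for $n\ge3$ and arbitrarily small bounded noise, the same holds for every deterministic controller whose input is continuous up to the deadline and locally of finite length before it. Third, for $n\le2$, one smooth controller with a bounded vector field attains a prescribed accuracy by a prescribed deadline on the whole class, and tolerates small noise. Finally, for $n\ge3$, a known Hessian bound $L$ restores solvability. With a small positive noise level and the other data fixed, the optimal length of the input path is then of order $L^{(n-2)/2}$.

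## I. Introduction

Extremum seeking control (ESC) minimizes an unknown cost by measuring its values along a probing path. The classical guarantees are asymptotic [3], [4]. Poveda and Krstić [1], [2] obtained a guarantee with a deadline. Their fixed-time gradient-based extremum seeking (FTGES) algorithm applies to every radially unbounded $C^2$ cost that has a unique minimizer and satisfies the PL inequality with a constant $\kappa$. No upper bound on the curvature is assumed, and knowledge of $\kappa$ suffices to choose the gain that assigns the deadline. Later work has established finite-time practical convergence [5], unbiased prescribed-time convergence near a nondegenerate optimum [6], and global practical stability for classes of costs with bounded Hessian [7].

The gain is not the only parameter, however. In [1, Thm. 1], the filter bandwidth, dither amplitude and dither frequency must pass thresholds that depend on the unknown cost. A designer who knows only the hypotheses of that theorem therefore cannot yet use it to promise the deadline. It is natural to ask whether a better analysis, or a different architecture, would give one tuning for all these costs. We show that the answer depends on the number of inputs.

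### A. Contributions

All results concern the costs of [1, Assumption 1] that are nonnegative and obey known bounds on the initial cost and the initial error.

1. For $n\ge3$ and exact measurements, no controller with a continuous vector field and a $C^1$ output map serves the whole class while keeping its state in a cost-independent compact set (Theorem 1). Lipschitz continuity is not assumed, so the non-Lipschitz feedback used for fixed-time convergence is covered. This is our main result.
2. For $n\ge3$ and any positive noise level, the regularity and boundedness hypotheses can be dropped. We need only that the input path is continuous up to the deadline and locally of finite length before it (Theorem 2).
3. For $n\le2$, an explicit smooth controller serves the whole class and tolerates small noise (Theorem 3). The dimension in both impossibility results is therefore optimal.
4. For $n\ge3$ and a known Hessian bound $L$, the optimal worst-case path length is $\Theta(L^{(n-2)/2})$ as $L\to\infty$, when a small positive noise level and the other data are fixed (Corollary 2).

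### B. Scope with Respect to [1] and [2]

Our results do not contradict the theorems of [1], [2], which allow the tuning to depend on the cost. They identify when that order of quantifiers can be reversed. Our counterexamples are nonconvex, so they do not restrict the Newton-based results of [1], which assume convexity. As in [1], our positive result is semi-global and practical.

### C. Organization

Section II defines the costs and controllers. Sections III and IV prove the lower bounds for exact and noisy measurements. Section V constructs the matching controller and discusses related work. Section VI concludes.

## II. Preliminaries

### A. Notation

We write $B(p,r)$ for a closed Euclidean ball, $[p,q]$ for a segment, and $e_1$ for the first coordinate vector. Matrix norms are operator norms, and angles are in radians. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\chi'\le2$ on $(0,1)$ and $\chi(s)=s$ on $[1/4,3/4]$.

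### B. Cost Functions

Fix $\kappa>0$, a deadline $T>0$, radii $\delta>\nu>0$, and a level $\Delta\ge72\kappa\delta^2$. The initial input is $z(0)=0$.

**Assumption 1.** The cost $\phi:\mathbb R^n\to\mathbb R$ is $C^2$ and radially unbounded, with a unique minimizer $z^*$ and minimum $\phi^*$. It satisfies
$$|\nabla\phi(z)|^2\ge2\kappa(\phi(z)-\phi^*)\quad\text{for all }z,\tag{1}$$
$$|z^*|\le\delta,\qquad 0\le\phi^*\le\phi(0)\le\Delta.\tag{2}$$

Let $\mathcal P$ be the class of these costs, and let $\mathcal P_L$ be the subclass with $\|\nabla^2\phi\|\le L$ everywhere. Without (2), this is [1, Assumption 1]. Lower bounds for $\mathcal P$ hold a fortiori for that larger class.

Our counterexamples have the form $\phi=2\kappa f^2$, where $f\ge0$ vanishes only at $z^*$. Such a function satisfies (1) whenever $|\nabla f|\ge1/2$ away from $z^*$.

### C. Controllers and Convergence Notions

A *continuous controller* is a system
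$$\dot x=F(x,y),\qquad z=H(x),\qquad x(0)=x_0\in\mathbb R^m,\tag{3}$$
where $m$ is arbitrary, $F$ is continuous, $H$ is $C^1$, and $H(x_0)=0$. Clocks and oscillators may be part of $x$, and solutions need not be unique. The goal is
$$|z(T)-z^*|\le\nu.\tag{4}$$
We call (3) *uniformly tuned* if there is a compact set $K$ such that, for every $\phi\in\mathcal P$, every maximal solution with $y=\phi(z)$ remains in $K$ on $[0,T]$ and satisfies (4).

A *general controller* is any set of pairs $(z,y)$ of continuous signals on $[0,T]$ such that $z(0)=0$ and $z$ has finite length on $[0,t]$ for each $t<T$. These are the input and measurement histories that the controller permits. The definition allows hybrid logic, infinite memory, and gains that diverge at $T$.

Such a pair is a *run on $\phi$ with noise $\sigma$* if $|y(t)-\phi(z(t))|\le\sigma$ for all $t$. The controller *tolerates noise $\sigma$ on a class* if, for every cost in the class, it has a noise-free run and all its runs with noise $\sigma$ satisfy (4).

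The constant input $z\equiv0$ guarantees an error of at most $\delta$. Since $\nu<\delta$ and $T$ are arbitrary, our impossibility results exclude any improvement on this guarantee.

## III. Continuous Controllers with Exact Measurements

We construct the cost while the closed loop evolves, changing it only at points that the input has not visited. The intermediate costs have one conical singularity, which we keep out of reach of the input.

### A. Functions with a Movable Tip

Let $\mathcal C$ and $\mathcal C'$ be the closed convex cones of vectors whose angle with $e_1$ is at most $1/5$ and $1/10$, respectively. A continuous, radially unbounded function $f:\mathbb R^n\to\mathbb R$ is *admissible with tip $p$* if:

- **(A1)** $f$ is $C^\infty$ away from $p$, and $f(z)=f(p)+|z-p|$ near $p$;
- **(A2)** $|\nabla f|\ge1/2$ away from $p$;
- **(A3)** $\nabla f(z)\cdot v\ge0.9$ for all $z\in p+\mathcal C$ with $z\ne p$, and all unit vectors $v\in\mathcal C$.

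By (A2), the tip is the unique minimizer. Every function $c+|z-p|$ is admissible, since $\cos(2/5)>0.9$.

The next lemma moves the tip through a thin tunnel into a round chamber. The constants in (A2) and (A3) do not deteriorate, so it can be applied any number of times.

**Lemma 1.** Let $f$ be admissible with tip $p$. Let $q\in p+\mathcal C'$, $D:=|q-p|>0$, $0<b\le D/400$, and $c\le f(p)-2D$. Let $Z$ be a compact set disjoint from $[p,q]\cup B(q,20b)$. Then there is an admissible $\tilde f\le f$ with tip $q$ such that
$$\tilde f=f\ \text{ on }Z,\qquad \tilde f(z)=c+|z-q|\ \text{ on }B(q,b).$$

*Proof. Step 1: Construction.* Put $e=(q-p)/D$ and write $z=p+se+w$ with $w\perp e$. Choose $\varepsilon\in(0,b/2)$ such that the formula in (A1) holds on $B(p,30\varepsilon)$ and the closed $2\varepsilon$-neighborhood of $[p,q]$ misses $Z$. Let $W$ be the union of this neighborhood and $B(q,20b)$.

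Choose a $C^\infty$ function $P$, nondecreasing on $(-\infty,D]$ and nonincreasing on $[D,\infty)$, such that:

- $P(s)=\varepsilon^2-s^2$ for $s\le-\varepsilon/2$;
- $P=\varepsilon^2$ on $[0,D-19b]$, $P=b^2$ on $[D-b,D]$, and $(\sqrt P)'\le1/10$ on $[0,D]$;
- $P(s)\ge b^2-(s-D)^2$ for $s\ge D$, with equality for $s\ge D+b/2$.

The slope bound is feasible because $\sqrt P$ must rise by less than $b$ over an interval of length $18b$.

Let $h(z)=|w|^2-P(s)$, so that $\nabla h=2w-P'(s)e$. The function $h$ is radially unbounded and negative at $p$ and $q$, and its gradient does not vanish on $\{h=0\}$. Moreover,
$$B(q,b)\subset\{h\le0\}\subset\operatorname{int}W.$$
For all small $\lambda>0$, the shell $S=\{0\le h\le\lambda\}$ therefore lies in $W$. On $S$, uniformly in small $\lambda$, the quantity $|\nabla h|$ has a positive lower bound and $|\nabla f|$ has an upper bound $G\ge1$.

Define
$$g(z)=c+|z-q|,\qquad \tilde f=g+\chi(h/\lambda)(f-g).$$
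On $W$ we have $|z-q|\le3D/2$, and hence $f-g\ge D/2$. Also, $\tilde f=g$ on $\{h\le0\}$ and $\tilde f=f$ on $\{h\ge\lambda\}$. It remains only to verify (A2) and (A3). On $S$,
$$\nabla\tilde f=(1-\chi)\nabla g+\chi\nabla f+\frac{(f-g)\chi'}{\lambda}\nabla h,\tag{5}$$
where $\chi$ and $\chi'$ are evaluated at $h/\lambda$.

*Step 2: Property (A2).* We have $\nabla h\cdot\nabla g\ge0$, because
$$\nabla h\cdot(z-q)=2|w|^2-P'(s)(s-D)\ge0.$$
We claim that at each point of $S$ there is a unit vector $v$ with
$$\nabla f\cdot v\ge0.9,\qquad\nabla h\cdot v\ge0.\tag{6}$$

If $s\le25\varepsilon$, then $z\in B(p,30\varepsilon)$ and $sP'(s)\le0$. The vector $v=(z-p)/|z-p|$ then satisfies (6).

If $s>25\varepsilon$, then either $|w|\le2\varepsilon$ or $|z-q|\le D/20$. In both cases the angle between $z-p$ and $e$ is below $1/10$, so (A3) applies to $f$ at $z$. For $s\ge D$, take $v=e$. For $s<D$, we have $|w|\ge\sqrt{P(s)}>0$, and we take $v$ in the direction of $e+w/(10|w|)$. This vector belongs to $\mathcal C$, and
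$$\nabla h\cdot\Big(e+\frac{w}{10|w|}\Big)=\frac{|w|}{5}-P'(s)\ge0.$$
This proves (6).

Let $\alpha=1/(5(G+1))\le1/10$. If $\chi\le\alpha$, then (5) gives
$$\nabla\tilde f\cdot\nabla g\ge1-\alpha(1+G)=4/5.$$
If $\chi\ge1-\alpha$, then (5) and (6) give $\nabla\tilde f\cdot v\ge0.81-0.1$. In the remaining range, $\chi'$ has a positive lower bound independent of $\lambda$. For small $\lambda$, the last term of (5) then has norm at least $G+2$, so $|\nabla\tilde f|\ge1$. Outside $S$, (A2) is inherited from $f$ or $g$.

*Step 3: Property (A3).* Let $z\in q+\mathcal C$ with $z\ne q$, and let $v\in\mathcal C$ be a unit vector. Since $q+\mathcal C\subset(p+\mathcal C)\setminus\{p\}$, both $\nabla f\cdot v$ and $\nabla g\cdot v$ are at least $0.9$. This settles the case $z\notin S$.

If $z\in S$, then $s\ge D$ and $h\ge0$ imply $|z-q|\ge b$. Thus $s-D\ge b\cos(3/10)>b/2$, and so $\nabla h=2(z-q)$. Hence $\nabla h\cdot v\ge0$, and (5) gives (A3). ∎

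### B. Main Result

**Theorem 1.** Let $n\ge3$. For every continuous controller (3) and every compact $K\subset\mathbb R^m$, there is a $C^\infty$ cost $\phi\in\mathcal P$ with
$$\phi^*=0,\qquad\phi(z)\le2\kappa(6\delta+|z|)^2,\tag{7}$$
for which some solution with $y=\phi(z)$ either leaves $K$ during $[0,T]$ or satisfies $|z(T)-z^*|>\nu$. In particular, no continuous controller is uniformly tuned.

The proof uses the fact that, over a short time, the velocity of the input is almost constant near the tip. If this velocity is small, the input cannot cross the chamber. If it is large, the input cannot turn, and a small displacement of the tip evades it.

*Proof. Step 1: Constants.* Multiply $F$ by a continuous, compactly supported function that equals one near the compact set
$$\{(x,y):x\in K,\ 0\le y\le2\kappa(6\delta+|H(x)|)^2\}.$$
For costs satisfying (7), this does not change the closed loop near $K$. It therefore suffices to violate (4) when $F$ has compact support. By Peano's theorem, solutions can then be continued indefinitely under any continuous cost.

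The function $V(x,\ell)=\frac{\partial H}{\partial x}(x)F(x,2\kappa\ell^2)$ is bounded and uniformly continuous. Under the cost $2\kappa f^2$ we have $\dot z=V(x,f(z))$. Let $M>0$ bound $|F|$ and $|V|$, and set
$$R=\frac{\delta+\nu}{2},\qquad\zeta=\frac{\delta-\nu}{8}.$$
Choose first $A\ge20$ large and then $\omega\in(0,1)$ small, so that
$$33\big[\,3A\omega T+(M+3\omega)T\,42^nA^{1-n}\big]\le\zeta.\tag{8}$$
Next choose an integer $N$, and put $\tau=T/N$, $b=3\omega\tau$ and $r=Ab$. We take $N$ large enough that
$$|x-x'|\le M\tau,\ \ |\ell-\ell'|\le b\quad\Longrightarrow\quad|V(x,\ell)-V(x',\ell')|\le\frac{\omega}{100}.\tag{9}$$
Divide $[0,T]$ into $N$ windows of length $\tau$.

*Step 2: Moves.* Start with $p_0=-Re_1$ and $f_0(z)=5R+|z-p_0|$. At time $t$ we maintain an admissible $f\le f_0$ with tip $p$, together with a solution on $[0,t]$ for the cost $2\kappa f^2$ whose path $Z=z([0,t])$ omits $p$.

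For almost every $q\in\mathbb R^n$, the segment $[p,q]$ misses $Z$. Indeed, the exceptional points lie in the image of the locally Lipschitz map $(t',\lambda)\mapsto p+\lambda(z(t')-p)$ of two real variables. This image has measure zero because $n\ge3$.

A *move* to $q$ is an application of Lemma 1 with $c=f(p)-2|q-p|$, and its *length* is $|q-p|$. A move preserves the values on $Z$. The solution constructed so far is therefore also a solution for the new cost.

*Step 3: The move that opens a window.* Let $B_i=B(p_0+30ire_1,r)$ for $i\ge0$. Suppose that the tip $p$ lies in $B_i$ at the start of a window, as it does initially with $i=0$.

Let $i'>i$ be the least index for which the open ball concentric with $B_{i'}$, of radius $r/2$, contains a point at distance greater than $20b$ from $Z$. Such points form an open set. By Step 2, we can choose one of them, $q$, with $[p,q]\cap Z=\emptyset$. The vector $q-p$ differs from $30(i'-i)re_1$ by at most $2r$. Hence
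$$q\in p+\mathcal C',\qquad400b\le|q-p|\le32(i'-i)r.$$
Move to $q$ with chamber radius $b$, so that $f=c+|z-q|$ on $B(q,b)$.

*Step 4: Keeping the tip unvisited during the window.* The remaining moves in this window will have total length at most $b/4$. The tip therefore stays in $B(q,b/4)\subset B_{i'}$. Since moves never raise $f$ and the tip is its minimizer, we have $c-b/2\le f\le c+b$ on $B(q,b)$ throughout.

Let $v=V(x(t_0),c)$, where $t_0$ is the start of the window. By (9), during the window,
$$z(t)\in B(q,b)\quad\Longrightarrow\quad|\dot z(t)-v|\le\omega/100.\tag{10}$$

Suppose first that $|v|\le\omega$. We make no further move. The input starts outside $B(q,b)$ and travels at most $2\omega\tau<b$ inside it, so it does not reach $q$.

Suppose instead that $|v|>\omega$. By (10), velocities inside $B(q,b)$ belong to the closed convex cone $\mathcal V$ with axis $v$ and half-angle $\arcsin(0.01)$. Repeat the following for $k=1,2,\dots$, stopping as soon as the window ends.

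1. Let $p$ be the current tip. Choose $0<\rho\le2^{-k-1}b$ such that $B(p,\rho)$ is unvisited. Continue the solution until $z$ first touches this ball, at a point $z_1$.
2. Consider $B'=B(p+\rho e_1/4,\rho/50)$. It lies in $p+\mathcal C'$ and in $B(p,\rho/2)$. Its center is within $5\rho/4$ of $z_1$, so it subtends from $z_1$ a half-angle of at least $\arcsin(0.016)$. It therefore contains a point $p'\notin z_1+\mathcal V$. Move to $p'$ with a sufficiently small chamber. This is possible because the interior of $B(p,\rho)$ is unvisited.
3. Continue the solution until $z$ reaches $\partial B(q,b)$. Until then $z(t)\in z_1+\mathcal V$, so $p'$ is not visited.

These moves have total length at most $\sum_{k\ge1}2^{-k-2}b=b/4$, as required. Since $z_1\in B(q,b/2)$, each completed repetition lasts at least $b/(2M)$. There are thus finitely many moves, and the tip is unvisited when the window ends.

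*Step 5: Total length of the moves.* The input path has length at most $MT$. Its closed $20b$-neighborhood is therefore covered by at most $1+MT/b$ balls of radius $21b$. Each index skipped in Step 3 contributes a ball of radius $r/2$ inside this neighborhood, and these balls are disjoint. Comparing volumes shows that the last index used is at most
$$I=N+(1+MT/b)(42/A)^n.$$
The total length of all moves is at most $32rI+Nb/4\le33rI$. Since $b\le Nb=3\omega T$, inequality (8) bounds this by $\zeta$. At time $T$ we thus have
$$|p-p_0|\le\zeta,\qquad f(p)\ge5R-2\zeta\ge2(2R+\zeta).\tag{11}$$

*Step 6: Placing the minimizer.* If $z(T)\cdot e_1\ge0$, choose $q\ne p$ within $\zeta$ of $p$. Otherwise, choose $q$ within $\zeta$ of $p+2Re_1$. By Step 2, we may also require $q\in p+\mathcal C'$ and $[p,q]\cap Z=\emptyset$. In both cases,
$$|z(T)-q|\ge R-2\zeta>\nu,\qquad|q|\le R+2\zeta<\delta.$$
By (11), Lemma 1 applies with $c=0$ and a small chamber.

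Let $\tilde f$ be the resulting function and put $\phi=2\kappa\tilde f^2$. This cost equals $2\kappa|z-q|^2$ near $q$, so it is $C^\infty$. Its unique minimizer is $q$, and (A2) gives (1). The inequalities $0\le\tilde f\le f_0$ give (7) and $\phi(0)\le\Delta$. The constructed solution is a noise-free solution for $\phi$, and it violates (4). ∎

### C. Discussion

The FTGES dynamics have the form (3). Their oscillator evolves on a torus, and their optimizing state has bounded speed while the filter state $\xi$ obeys its constraint $|\xi|\le\eta$. On $[0,T]$, the full state therefore stays in a cost-independent compact set as long as that constraint holds. Theorem 1 gives the following.

**Corollary 1.** Let $n\ge3$. For every admissible tuning of the FTGES dynamics of [1] and every initial state with $z(0)=0$, there is a $C^\infty$ cost in $\mathcal P$ for which some solution of the differential equations violates either $|\xi|\le\eta$ on $[0,T]$ or (4).

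**Remark 1.** Theorem 1 persists if the controller is told the optimal value, since $\phi^*=0$. Increasing the dither frequency, choosing irrational frequency ratios, or adding filters also leaves the controller within the class (3).

## IV. General Controllers with Noisy Measurements

With noise, the tip can be hidden by a single displacement. This permits an explicit construction with a bound on the Hessian. In this section we write $z=se_1+w$ with $w\perp e_1$.

### A. Functions with a Thin Valley

**Lemma 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $w_0\perp e_1$, $|w_0|\le1$, $0<r\le1/4$, and $q=w_0\pm e_1$. Then there is a radially unbounded $f\ge0$, vanishing only at $q$, such that $f^2$ is $C^\infty$, $f(0)\le3$, and
$$|\nabla f|\ge1/2\ \text{ away from }q,\qquad\|\nabla^2(f^2)\|\le C_0/r^2.$$
Moreover,
$$\big|f(z)^2-(2+|z|)^2\big|\le25|w_0|\quad\text{whenever }|w-w_0|\ge2r.\tag{12}$$

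*Proof.* By reflection, take $q=w_0+e_1$. Put $\beta(z)=1-\chi((|z|-6)/4)$ and
$$a(z)=2+|z-\beta(z)w_0|,\qquad g(z)=|z-q|,$$
$$\varrho(z)=\Big(\frac{s^2}{4}+\frac{|w-w_0|^2}{r^2}\Big)^{1/2},\qquad f=g+\chi(\varrho-1)(a-g).$$
The function $a$ is smooth except at $w_0$, and $|\nabla a|\ge1/2$ because $|\nabla\beta|\le1/2$. On $\{\varrho\le2\}$ we have $\beta=1$ and $1\le a-g\le3$. Hence $f\le a$ everywhere, and $f(0)\le3$.

Both $w_0$ and $q$ lie in $\{\varrho<1\}$, where $f=g$, so $f^2$ is smooth. If $|w-w_0|\ge2r$, then $f=a$. This gives (12), since $a$ differs from $2+|z|$ by at most $|w_0|$, and only where $|z|\le10$.

On the shell $1\le\varrho\le2$,
$$\nabla f=(1-\chi)\nabla g+\chi\nabla a+(a-g)\chi'\nabla\varrho.$$
The inner products of $\varrho\nabla\varrho$ with $z-w_0$ and $z-q$ are $\varrho^2$ and $\varrho^2-s/4$, and both are positive. We distinguish three cases.

- If $\chi\le1/4$ or $\chi\ge3/4$, projection onto $\nabla g$ or $\nabla a$, respectively, gives $|\nabla f|\ge1/2$.
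- If $s\notin[0,1]$, then $\nabla a\cdot\nabla g\ge0$. The same projections give $|\nabla f|\ge\max\{\chi,1-\chi\}$.
- Otherwise, $\chi'=1$ and $|w-w_0|/r\ge\sqrt3\varrho/2$. The components of the three terms orthogonal to $e_1$ are nonnegative multiples of $w-w_0$. The last has norm at least $\sqrt3/(2r)$.

For the Hessian, note that $\varrho$ is $1/r$-Lipschitz. On $\{\varrho\ge1\}$, the distances to $w_0$ and $q$ are therefore at least $r/2$, and $\|\nabla^2\varrho\|\le1/r^2$. On the shell it follows that $f=O(1)$, $\nabla f=O(1/r)$ and $\nabla^2f=O(1/r^2)$. Inside the shell, $\nabla^2(f^2)=2I$. Outside it, $f^2=a^2$ has Hessian $O(1/r)$ on $B(0,10)$ and equals $(2+|z|)^2$ elsewhere. All implied constants are absolute. ∎

### B. Main Result

For $\sigma>0$, define
$$\vartheta=\min\Big\{\frac{\delta-\nu}{\delta+\nu},\ \frac{\sigma}{58\kappa\delta^2}\Big\},\qquad\Lambda=\frac{\vartheta^2L}{18C_0\kappa}.$$

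**Theorem 2.** Let $n\ge3$ and $\sigma>0$.

(a) No general controller tolerates noise $\sigma$ on $\mathcal P$.

(b) If $\Lambda\ge4$, every general controller that tolerates noise $\sigma$ on $\mathcal P_L$ has a noise-free run, on a strongly convex cost in $\mathcal P_L$, whose input path has length at least
$$\frac{\delta\vartheta}{12}\,\Lambda^{(n-2)/2}.\tag{13}$$

*Proof. Step 1: A reference run.* Let $R=(\delta+\nu)/2$ and
$$\phi_0(z)=2\kappa R^2a_0(z/R),\qquad a_0(z)=|z|^2+4\sqrt{\vartheta^2+|z|^2}+4.$$
The Hessian of $\phi_0$ lies between $4\kappa I$ and $(12\kappa/\vartheta)I$. Its minimizer is $0$, and $\phi_0(0)\le16\kappa\delta^2$. Thus $\phi_0\in\mathcal P$, and $\phi_0\in\mathcal P_L$ when $\Lambda\ge4$.

Suppose the controller tolerates noise $\sigma$ on the class in question. Take a noise-free run $(z,y)$ on $\phi_0$. Let $E$ be the projection of $z([0,T])/R$ onto $e_1^\perp$.

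*Step 2: An unvisited line defeats the controller.* Suppose that some $w_0\in e_1^\perp$ and $r\in(0,1/4]$ satisfy
$$|w_0|\le\vartheta,\qquad\operatorname{dist}(w_0,E)\ge2r.\tag{14}$$
Choose the sign in $q=w_0\pm e_1$ so that $|z(T)-Rq|\ge R$. With $f$ from Lemma 2, let $\phi(z)=2\kappa R^2f(z/R)^2$.

The minimizer $Rq$ has norm at most $R(1+\vartheta)\le\delta$, and $\phi(0)\le18\kappa\delta^2$. Hence $\phi\in\mathcal P$, with Hessian bounded by $2C_0\kappa/r^2$. Since $|a_0(z)-(2+|z|)^2|\le4\vartheta$, inequality (12) gives
$$|y(t)-\phi(z(t))|\le58\kappa R^2\vartheta\le\sigma\quad\text{on }[0,T].$$
The same pair $(z,y)$ is therefore a run on $\phi$ with noise $\sigma$, and it violates (4).

*Step 3: Existence of such a line.* The set $E$ is compact, and it is a countable union of curves of finite length together with one point. It has measure zero in $e_1^\perp$, because $n-1\ge2$. Thus (14) holds for some $w_0$ and $r$, which proves (a).

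For (b), take $r=\sqrt{2C_0\kappa/L}=\vartheta/(3\sqrt\Lambda)\le1/6$. The cost of Step 2 would then belong to $\mathcal P_L$, so (14) must fail for every $w_0$.

If the run has finite length $\ell$, the $2r$-neighborhood of $E$ is covered by at most $1+\ell/(Rr)$ balls of radius $3r$. These must cover the ball of radius $\vartheta$ in $e_1^\perp$. Comparing volumes gives
$$1+\frac{\ell}{Rr}\ge\Lambda^{(n-1)/2}\ge4.$$
Therefore $\ell\ge\frac12Rr\Lambda^{(n-1)/2}=\frac16R\vartheta\Lambda^{(n-2)/2}$, which implies (13). ∎

### C. Discussion

Dividing (13) by $T$ gives a lower bound on the peak speed of the input. Since $C_0$ is absolute, this bound is exponential in $n$ at any fixed condition number $L/\kappa$ for which $\Lambda\ge4$. Part (a) also covers chirps whose frequency diverges at the deadline, provided that the input has a limit there.

## V. A Smooth Controller That Matches the Lower Bounds

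In the plane, curves of finite length can enclose small regions. We use this to locate the minimizer without estimating any derivative. In this section, $0<\sigma\le\kappa\nu^2/40$. The class of costs is $\mathcal P$ if $n\le2$ and $\mathcal P_L$ if $n\ge3$.

### A. Closed-Loop Dynamics

Divide $Q=[-\delta,\delta]^n$ into congruent cubic *cells* of diameter at most $\nu/4$, with an even number of cells along each side. Subdivide each cell into $J^n$ congruent subcubes, where $J=1$ if $n\le2$ and $J=\lceil\nu\sqrt{L/\sigma}\rceil$ if $n\ge3$.

For $n=1$, let $\Gamma=Q$. For $n\ge2$, let $\Gamma$ be the union of those edges of subcubes that lie on the boundary of a cell. The graph $\Gamma$ is connected and contains $0$. For $n\ge2$, its length is $O(J^{n-2})$, with a constant depending only on $n,\delta,\nu$.

Let $\gamma:\mathbb R\to\Gamma$ be a $1$-periodic $C^\infty$ parametrization of a closed walk that traverses each edge twice, with $\gamma(0)=0$. Smoothness is obtained by letting all derivatives vanish at the vertices. Put
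$$\Theta=\frac{\Delta}{\sigma}+4,\qquad\Omega=\frac{32\sqrt n\,\delta\,\Theta}{\nu T}.$$
The controller has a clock $t$, a phase $\theta\in\mathbb R$ and an estimate $u\in\mathbb R^n$, all initially zero:
$$\begin{aligned}\dot\theta&=\Omega\,\chi\big(y/\sigma+2-\theta\big),\\ \dot u&=\frac2T\,\chi'(2t/T)\,\gamma(\theta),\\ z&=\gamma(\theta)+\chi(2t/T-1)\big(u-\gamma(\theta)\big).\end{aligned}\tag{15}$$
This system has the form (3), with $F$ bounded and both $F$ and $H$ of class $C^\infty$.

During $[0,T/2]$, the input circulates on $\Gamma$ while a threshold rises with the phase. The input slows down only where the measurement is near or below that threshold. The state $u$ averages the input over this interval, and the input then moves to $u$.

### B. Main Result

**Theorem 3.** Let $0<\sigma\le\kappa\nu^2/40$. Suppose that either $n\le2$ and $\phi\in\mathcal P$, or $n\ge3$ and $\phi\in\mathcal P_L$. For every continuous noise $d$ with $|d|\le\sigma$, the solution of (15) with $y=\phi(z)+d(t)$ is complete and satisfies
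$$|z(t)-z^*|\le\nu\quad\text{for all }t\ge T.$$
The input path has length at most $C_1$ if $n\le2$, and at most $C_1(1+L)^{(n-2)/2}$ if $n\ge3$. The constant $C_1$ depends only on $n,\delta,\nu,\Delta,\sigma$.

We use a trapping argument in the spirit of [11], combined with the standard length estimate for PL gradient flows (see [16]).

**Lemma 3.** Let $\phi\in\mathcal P$, let $X$ be a compact set containing $z^*$, and let $\varepsilon\ge0$. If $\phi(p)\le\min_{\partial X}\phi+\varepsilon$, then
$$|p-z^*|\le\operatorname{diam}X+\sqrt{2\varepsilon/\kappa}.$$

*Proof.* We may assume $p\notin X$. Follow $-\nabla\phi/|\nabla\phi|$ from $p$ in the complement of $X$. By (1), $\sqrt{\phi-\phi^*}$ decreases at rate at least $\sqrt{\kappa/2}$. The maximal curve therefore has finite length, and its endpoint $q$ must lie on $\partial X$. Its length is at most
$$\sqrt{2/\kappa}\,\Big(\sqrt{\phi(p)-\phi^*}-\sqrt{\phi(q)-\phi^*}\Big)\le\sqrt{2\varepsilon/\kappa}.\qquad∎$$

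*Proof of Theorem 3. Step 1: Low points of $\Gamma$ are near $z^*$.* Let $X$ be a cell containing $z^*$, and put $\mu=\min_\Gamma\phi\in[0,\Delta]$. We claim that
$$\mu\le\min_{\partial X}\phi+\sigma.\tag{16}$$
For $n\le2$, this holds because $\partial X\subset\Gamma$.

For $n\ge3$, let $q$ minimize $\phi$ on $\partial X$. It lies in the relative interior of a face of $X$, possibly a vertex, and $\nabla\phi(q)$ is orthogonal to that face. The same closed face contains a subcube vertex $q'\in\Gamma$ with $|q'-q|\le\nu/(4J)$. Thus
$$\phi(q')-\phi(q)\le\frac{L\nu^2}{32J^2}\le\sigma,$$
which proves (16). Lemma 3 now gives
$$\phi(p)\le\mu+4\sigma\quad\Longrightarrow\quad|p-z^*|\le\frac\nu4+\sqrt{\frac{10\sigma}{\kappa}}\le\frac{3\nu}{4}.\tag{17}$$

*Step 2: The input spends most of its time at low points.* Solutions are complete because $F$ is bounded. On $[0,T/2]$ we have $z=\gamma(\theta)$, so $\theta$ obeys a scalar equation that is locally Lipschitz in $\theta$.

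Choose $\theta^*\in[\mu/\sigma+3,\mu/\sigma+4]$ with $\phi(\gamma(\theta^*))=\mu$. At $\theta^*$ the right-hand side of that equation vanishes for every noise value in $[-\sigma,\sigma]$. Uniqueness gives $\theta(t)\le\theta^*\le\Theta$ on $[0,T/2]$.

Since $\theta$ is nondecreasing, the times in $[0,T/2]$ at which $\dot\theta=\Omega$ have total measure at most $\Theta/\Omega$. At every other time in this interval,
$$y<\sigma(\theta-1)\le\mu+3\sigma,$$
so (17) applies to $z(t)$.

*Step 3: Averaging.* For $t\ge T$ we have $z(t)=u(T/2)$. This point is the average of $z$ over $[0,T/2]$ against a probability density bounded by $4/T$. Since $\operatorname{diam}Q=2\delta\sqrt n$,
$$|u(T/2)-z^*|\le\frac{3\nu}{4}+\frac4T\cdot\frac\Theta\Omega\cdot2\delta\sqrt n=\nu.$$
Finally, $\theta(T)\le\Omega T$. The length of the input path is thus at most
$$2(\Omega T+1)\operatorname{length}(\Gamma)+2\delta\sqrt n,$$
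and $\Omega T$ depends on neither $L$ nor $T$. ∎

Theorems 1–3 together give the following.

**Corollary 2.** Let $0<\sigma\le\kappa\nu^2/40$. The following are equivalent:

1. $n\le2$.
2. Some continuous controller is uniformly tuned.
3. Some general controller tolerates noise $\sigma$ on $\mathcal P$.

For $n\ge3$, the infimum of the worst-case path length over general controllers that tolerate noise $\sigma$ on $\mathcal P_L$ is of exact order $L^{(n-2)/2}$ as $L\to\infty$, with all other data fixed.

**Remark 2.** One cannot drop both the continuity in Theorem 1 and the noise in Theorem 2. Consider compass search with sufficient decrease [17], using the slope $g_0=\kappa\nu/\sqrt n$ and the initial step $\rho=\delta$. From the current point $p$, visit the points $p\pm\rho e_i$. Move to one of them if it lowers the cost by at least $g_0\rho$, and otherwise halve $\rho$.

The total path length is at most $(4n+1)(\Delta/g_0+2\delta)$, so the iterates converge to a point $p_\infty$. The step is halved infinitely often, which gives $|\partial_i\phi(p_\infty)|\le g_0$ for all $i$. Inequality (1) and Lemma 3 with $X=\{z^*\}$ then give $|p_\infty-z^*|\le\nu$.

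This path can be traversed by time $T$ at a cost-independent speed, using infinitely many exact comparisons. Theorem 1 therefore does not follow from a speed limit alone.

### C. Connections with Existing Results

*1) Extremum seeking.* Mimmo, Marconi and Notarstefano [8] prove uniformity with respect to the amplitudes of the dither and of the cost. Williams [9] observes that a periodic multivariable dither samples only a curve, and uses rationally independent frequencies to obtain a smoothed gradient by long-time averaging. These works analyze particular schemes. We know of no earlier result that excludes a common tuning and deadline for all continuous controllers with bounded state, or that identifies the threshold between two and three inputs. Comparing the measurement with a moving reference, as (15) does, goes back to sliding-mode ESC [18].

*2) Oracle complexity.* Constructing a cost in response to an algorithm is the resisting-oracle method of Nemirovski and Yudin [12]. Hidden descent paths in low dimension appear in Vavasis [10]. Bubeck and Mikulincer [11] trap gradient flows using nets on separating faces, and the estimate (16) follows their Lemma 2. Lower bounds with erroneous function values are known for convex problems [13], [14], and first-order query lower bounds are known for smooth PL functions [15].

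Those results count queries. The controller (3) receives a continuum of exact values, which by Remark 2 is enough information to solve the problem. The additional ingredients here are the repeatable displacement of Lemma 1 and the use of continuity in Steps 4 and 5 of the proof of Theorem 1.

## VI. Conclusions and Outlook

For the PL costs of Assumption 1, fixed-time extremum seeking admits a cost-independent tuning with one or two inputs. With three or more inputs, no such tuning exists for continuous controllers with a cost-independent state bound, nor for general controllers subject to any positive noise level. A known Hessian bound removes the obstruction, and at a fixed small noise level the required path length grows as $L^{(n-2)/2}$.

Two questions are not settled here. Theorem 1 does not cover continuous controllers with exact measurements whose state bound is allowed to depend on the cost. Also, our length bounds match in their dependence on $L$, but not in their joint dependence on $L$ and $\sigma$.
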